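\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\Z}{\mathbb{Z}}
\newcommand{\amax}{a_{\max}}
\newcommand{\bmax}{b_{\max}}

\title{Solution Bounds Shorten Refutations of\\ Quantifier-Free Presburger Formulas}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A quantifier-free Presburger formula can be decided eagerly, by restricting each
variable to $S$ bits and calling a SAT solver, or lazily, by adding arithmetic
lemmas to a Boolean search. We compare the two methods as proof systems. An eager
refutation is a resolution refutation of the $S$-bit encoding. A lazy refutation
uses resolution and arbitrary valid lemmas, and may introduce new atoms but no new
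variables.

We give difference logic formulas of size $O(n)$ that have eager refutations of
polynomial length at the solution bound of Seshia and Bryant, while every lazy
refutation has length $2^{\Omega(n)}$. This holds even if the lazy refutation uses
linear inequalities, equations and congruences of any width and with any
coefficients. The speed-up comes from the solution bound itself. With standard
comparators and $S$ up to a constant fraction of $n$, the shortest eager refutation
of these formulas has length $2^S$, within a factor polynomial in $n$. For a second
family, a lazy procedure that is given the $S$-bit range, and may use any linear
inequalities and equations in the integer variables, has refutations of polynomial
size if and only if $S=O(\log n)$. Finally, on formulas with a fixed number of
non-difference constraints of fixed width and with polynomially bounded numbers,
the eager method polynomially simulates lazy refutations that keep to the input
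inequalities.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Quantifier-free Presburger arithmetic (QFP) consists of the Boolean combinations
of linear constraints over integer variables. Two kinds of decision procedure
reduce it to Boolean satisfiability. A \emph{lazy} procedure treats each
constraint as a Boolean variable and adds valid arithmetic clauses during the
search. The \emph{eager} procedure of Seshia and Bryant~\cite{SB05}, called
\emph{finite instantiation}, computes a number $S$ such that the formula has a
solution with $S$ bits per variable if it has one at all. It then encodes the
bounded problem as a single SAT instance.

Seshia and Bryant observed that most constraints in software verification are
difference constraints and that the others are sparse. For such formulas they
reduced $S$ from the classical value of order $m\log m$, where $m$ is the number
of constraints, to a logarithmic one. Their experiments raise two questions.
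\begin{enumerate}
\item \emph{Is the advantage of finite instantiation inherent?} It greatly
outperformed the lazy provers of the time on some unsatisfiable formulas. Later
lazy procedures can create new atoms during the search, and this repairs the best
known examples on which the early ones fail. Can a good enough choice of new atoms
always close the gap?
\item \emph{How does the difficulty of the SAT instance depend on $S$?} The size
of the encoding is polynomial in $S$, so a loose bound might cost little. The
effect of $S$ on solving time is listed as an open problem
in~\cite[Section~6.3]{SB05}.
\end{enumerate}

We answer both questions in the worst case, taking the shortest refutation as the
measure of difficulty. Our formulas say that some nonempty set of vertices in a
graph has no local minimum. With a small range one refutes this by induction on
the value of a vertex. We show that without a small range, no choice of linear
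atoms can take the place of that induction.

The results are as follows.
\begin{itemize}
\item There are explicit difference logic formulas $\Phi_n$ of size $O(n)$ whose
finite instantiation has a resolution refutation of length $O(n^2\log n)$, but
whose lazy refutations have length $2^{\Omega(n)}$ (Theorems~\ref{thm:upper}
and~\ref{thm:lazy}). Lazy refutations may use arbitrary linear atoms in the given
variables, and each valid lemma costs one step. The lower bound is optimal up to
the constant in the exponent.
\item For $S\le\varepsilon n$, the shortest resolution refutation of the standard
$S$-bit encoding of $\Phi_n$ has length between $2^S/n-1$ and $O(nS2^S)$
(Theorem~\ref{thm:bits}). Up to a polynomial factor, each extra bit doubles the
proof. At the classical solution bound the length is $2^{\Omega(n)}$, so the
improvement in~\cite{SB05} shortens refutations exponentially.
\item Giving the range to a lazy procedure helps only if the range is small. For a
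second family $\Psi_n$, lazy refutations that may assume the $S$-bit range have
polynomial size exactly when $S=O(\log n)$ (Theorem~\ref{thm:bounded}). Here the
atoms are inequalities and equations in the integer variables, with no limit on
widths or coefficients.
\item On sparse, mostly difference formulas with polynomially bounded numbers,
finite instantiation polynomially simulates lazy refutations over the input
inequalities. A polynomial enlargement of the encoding also covers new difference
inequalities (Corollary~\ref{cor:sim}). On this class it is therefore strictly
stronger than such lazy procedures.
\end{itemize}
The success of bit-level encodings is often attributed to the new Boolean
variables that they supply. For our formulas the bits are useless without a small
bound, and a small bound is enough without the bits.

\medskip\noindent\textbf{Related Work.} Earlier results fall into three groups.
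\begin{itemize}
\item The first concerns lazy procedures with a fixed set of atoms. These need
exponentially many lemmas on the ``diamond'' formulas~\cite{SSB02,Mon16} and on a
concurrency problem of Hadarean, Horn and King~\cite{HHK15}, who also observed
that bit-level solvers avoid the blow-up. The arguments count lemmas over the
input atoms. They do not apply to procedures that create atoms, such as those
of~\cite{BNOT06,dMJ13}, and new difference atoms do make the diamonds easy.
Robere, Kolokolova and Ganesh~\cite{RKG18} formalized both kinds of procedure as
proof systems. We follow their approach, with new atoms restricted to the given
variables.
\item The second concerns resolution over linear inequalities, introduced by
Kraj\'{\i}\v{c}ek~\cite{Kra98}. The closest result that we know is
in~\cite[Section~5.2]{Elim26}. It gives $3$-CNFs of size $L$ whose translations
into inequalities need $2^{L^{\Omega(1)}}$ lines in that system, for any
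coefficients, when the axioms $0\le x\le1$ are omitted. With those axioms they
have short cutting planes refutations. So it is known that bounds on variables can
shorten proofs with linear inequalities. Our short proofs need only propositional
resolution, which is what the comparison with finite instantiation requires. Our
lower bound for $\Phi_n$ is exponential in the formula size itself, and we also
prove lower bounds when a large finite range is given.
\item The third concerns ordering principles in resolution. The least element
principle has short refutations~\cite{Sta96}, but they must be wide~\cite{BG01},
also in the version on expanders~\cite{SBI04}. Dantchev and Riis~\cite{DR03} used
random restrictions to show that relativizing such a principle to a subset makes
it hard for resolution. Our formulas and the outline of our lower bounds come from
these works. That narrow refutations can be forced to be deep is also a known
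theme~\cite{Ber12}. What we add are restrictions that simplify arbitrary linear
atoms, and an analysis in terms of the range of the variables.
\end{itemize}

\noindent\textbf{Outline of the paper.} Section~\ref{sec:background} defines the
proof systems and recalls the results that we use. Section~\ref{sec:main} contains
the formulas, the upper and lower bounds, and the simulation.
Section~\ref{sec:ext} treats richer atoms and other circuits, and shows where the
lower bounds stop. Section~\ref{sec:concl} concludes.

\section{Background}
\label{sec:background}

\subsection{Preliminaries}

A formula is a conjunction of clauses over Boolean variables and \emph{atoms}. An
atom is an inequality $\sum_j a_jx_j\ge b$ or an equation $\sum_j a_jx_j=b$, with
integer coefficients, in integer variables $x_1,\dots,x_n$. Its \emph{width} is
the number of nonzero coefficients. We regard the negation of an inequality as the
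inequality $-\sum_j a_jx_j\ge 1-b$. A \emph{difference} inequality has the form
$x_i-x_j\ge b$ or $\pm x_i\ge b$, and $x_j<x_i$ abbreviates $x_i-x_j\ge1$. The
size $|\Phi|$ of a formula is its number of literal occurrences. Logarithms are to
base $2$.

\begin{definition}
A \emph{theory lemma} is a disjunction of atoms and negated atoms that holds on
all of $\Z^n$. A \emph{lazy refutation} of $\Phi$ is a sequence of clauses ending
in the empty clause. Each is a clause of $\Phi$, a theory lemma, a resolvent of
two earlier clauses, or a weakening of an earlier clause. Its atoms need not occur
in $\Phi$. Its \emph{length} is the number of clauses, and its \emph{size} is the
length plus the number of distinct atoms.
\end{definition}

A theory lemma needs no proof. So the cost of branch and bound, cutting planes or
the Omega test inside a theory solver is not counted. Deriving a new inequality
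from two others within a clause takes one lemma and two resolution steps.

Let $I_S$ be an interval of $2^S$ consecutive integers that contains $0$.

\begin{definition}
An \emph{$S$-bounded} lazy refutation is defined in the same way, except that its
lemmas need only hold on $I_S^n$.
\end{definition}

\begin{definition}
The \emph{$S$-bit encoding} $E_S(\Phi)$ represents $x_i-\min I_S$ by bits
$x_{i,S-1},\dots,x_{i,0}$. Each atom is computed from the bits of its variables by
a polynomial-size circuit of bounded fan-in. The encoding consists of the usual
defining clauses of the gates, together with the clauses of $\Phi$ in which each
atom is replaced by its output gate.
\end{definition}

For the atom $x_j<x_i$ we use the standard comparator, with gates
\begin{equation}
c^{ji}_{t+1}=\mathrm{MAJ}\bigl(\neg x_{j,t},\,x_{i,t},\,c^{ji}_t\bigr),
\qquad 0\le t<S, \label{eq:comp}
\end{equation}
where $c^{ji}_0$ is the constant false. Thus $c^{ji}_t$ says that the lowest $t$
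bits of $x_j$ form a smaller number than those of $x_i$, and $c^{ji}_S$ is the
output. Other circuits are considered in Section~\ref{sec:circuits}.

We allow weakening in resolution, since it can be removed without increasing
length. If unit propagation from a partial assignment reaches a conflict in $t$
steps, then the clause that negates the assignment has a derivation of length
$O(t+1)$.

\subsection{Previous Results}

Let $\Phi$ have $m$ atoms, of which $k$ are non-difference constraints of width at
most $w$. Let $\amax$ and $\bmax$ bound the absolute values of coefficients and
constant terms.

\begin{theorem}[{\cite[Sections 3.3 and 4.2]{SB05}}]
\label{thm:sb}
If $\Phi$ is satisfiable, it has a solution with entries of absolute value at most
$(n+2)\min(n+1,m)(\bmax+1)(\amax w)^k$. If $k=0$, the bound $\min(n,m)(\bmax+1)$
suffices.
\end{theorem}

Here $w$ and $\amax$ are measured after a ``zero variable'' is introduced, which
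increases $w$ by at most one and multiplies $\amax$ by at most $w$. The classical
bound~\cite{Pap81} gives $S=\Theta(m\log m)$ even for bounded coefficients and
constants, when $n=O(m)$.

Clause-learning SAT solvers produce resolution refutations. With restarts and
suitable decisions they also polynomially simulate resolution~\cite{PD11}. So the
resolution length of $E_S(\Phi)$ measures the best that such a solver can do.

We also need expanders. Put $d=500$. For every large $n$ there is an explicit
$d$-regular graph $G_n$ on $n$ vertices whose nontrivial eigenvalues have absolute
value less than $d/10$~\cite{Alo21}. This graph is connected, and the expander
mixing lemma gives the following property:
\begin{equation}
\text{any two disjoint sets of at least $n/10$ vertices are joined by an edge.}
\label{eq:exp}
\end{equation}
Throughout, $n$ is sufficiently large, and implied constants may depend on $d$.

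\section{Main Theoretical Results}
\label{sec:main}

\subsection{The Formulas and Their Short Refutations}

Let $G$ be a graph on $\{1,\dots,n\}$. A \emph{rule} is a pair $(i,J)$, where $J$
is a set of between $1$ and $d$ neighbors of $i$. The formula $\Phi(G)$ has an
integer variable $x_i$ and a Boolean variable $p_i$ for each vertex, and a Boolean
variable $q_{i,J}$ for each rule. Its clauses are
\begin{align}
&p_1\lor\dots\lor p_n, \label{eq:c1}\\
&\neg p_i\lor\textstyle\bigvee_J q_{i,J} &&\text{for each vertex } i, \label{eq:c2}\\
&\neg q_{i,J}\lor p_j &&\text{for each rule $(i,J)$ and } j\in J, \label{eq:c3}\\
&\neg q_{i,J}\lor\textstyle\bigvee_{j\in J}(x_j<x_i) &&\text{for each rule } (i,J).
\label{eq:c4}
\end{align}
It is unsatisfiable: among the vertices with $p_i$ true, consider one that
minimizes $x_i$. It is invariant under a common translation of the $x_i$, so the
position of $I_S$ does not matter. We set
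\[
\Phi_n=\Phi(G_n),\qquad \Psi_n=\Phi(K_n),
\]
where $K_n$ is the complete graph. Then $|\Phi_n|=O(n)$ and $|\Psi_n|=n^{O(1)}$.
Both have $k=0$ and $\bmax=1$, so Theorem~\ref{thm:sb} allows $2^S=O(n)$.

\begin{theorem}
\label{thm:upper}
For every $G$ and $S\ge1$, the encoding $E_S(\Phi(G))$ has a resolution refutation
of length $O(S2^S|\Phi(G)|)$. Also, $\Phi(G)$ has an $S$-bounded lazy refutation
of size $O(2^S|\Phi(G)|)$ that uses only difference inequalities.
\end{theorem}

\begin{proof}
Take $I_S=[0,2^S)$. For the lazy refutation, we derive $\neg p_i\lor(x_i\ge c)$
for all $i$, successively for $c=0,\dots,2^S$. For $c=0$ this is a weakening of a
lemma. The step from $c$ to $c+1$ uses \eqref{eq:c2}--\eqref{eq:c4} and the lemmas
\[
\neg(x_j\ge c)\lor\neg(x_j<x_i)\lor(x_i\ge c+1).
\]
The lemmas $\neg(x_i\ge2^S)$ then give $\neg p_i$ for all $i$, which
contradicts~\eqref{eq:c1}.

For the encoding, let $\pi$ be a binary string of length at most $S$. Let
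$D(i,\pi)$ be the clause saying that $p_i$ is false or the leading bits of $x_i$
differ from $\pi$. We derive the clauses $D(i,c)$ for the full $S$-bit values $c$
in increasing order. Whenever $D(i,\pi0)$ and $D(i,\pi1)$ are both available, we
resolve them to get $D(i,\pi)$.

Suppose that all values below $c$ are done, and let $j$ be a neighbor of $i$.
Assume $x_i=c$, $p_j$ and $c^{ji}_S$. We claim that unit propagation gives, for
$t=S,\dots,0$, that $c^{ji}_t$ is true and that $x_j$ agrees with $c$ in all
positions $\ge t$. Let this hold for $t+1$, and let $\pi$ be the common prefix.
\begin{itemize}
\item If bit $t$ of $c$ is $0$, then \eqref{eq:comp} forces $x_{j,t}=0$ and
$c^{ji}_t$.
\item If bit $t$ of $c$ is $1$, then $D(j,\pi0)$ is available and forces
$x_{j,t}=1$. Now \eqref{eq:comp} forces $c^{ji}_t$.
\end{itemize}
At $t=0$ we have a conflict. So $[x_i\ne c]\lor\neg p_j\lor\neg c^{ji}_S$ is
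derived in $O(S)$ steps, where $[x_i\ne c]$ denotes a clause of $S$ bit literals.
From \eqref{eq:c3} and \eqref{eq:c4} we get $[x_i\ne c]\lor\neg q_{i,J}$ for each
rule, and then \eqref{eq:c2} gives $D(i,c)$. At the end we have the clause for the
empty prefix, which is $\neg p_i$, for every $i$.
\end{proof}

\subsection{Local Refutations Are Long}

Our three lower bounds have a common form. We fix the Boolean variables and some
of the $x_i$, so that each clause of a given refutation depends on few of the
remaining variables. This section shows that such a refutation must be about as
long as the range left to those variables.

Call a connected graph $\Gamma$ with at least two vertices \emph{$r$-robust} if
deleting any set of at most $3r$ vertices leaves a component that contains more
than half of the vertices of $\Gamma$. We call it the \emph{large} component.

\begin{lemma}
\label{lem:robust}
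If $F$ is a set of at least $0.7n$ vertices of $G_n$, then the largest component
of $G_n[F]$ is $\lfloor n/15\rfloor$-robust. In particular, so is $G_n$.
\end{lemma}

\begin{proof}
Let $X$ be any set of at least $0.3n$ vertices. If every component of $G_n[X]$ had
fewer than $n/10$ vertices, some union of components would have size in
$[n/10,n/5)$. That union and the rest of $X$ would violate~\eqref{eq:exp}. So some
component has at least $n/10$ vertices, and by~\eqref{eq:exp} it has more than
$|X|-n/10$.

Hence the largest component of $G_n[F]$ has a vertex set $C$ with $|C|>0.6n$. If
$|W|\le0.2n$, the same fact for $X=C\setminus W$ gives a component with more than
$|C|-0.3n>|C|/2$ vertices.
\end{proof}

Let $\Gamma$ be a connected subgraph of $G$ with vertex set $C$, $|C|\ge2$, and
with degrees at most $d$. An \emph{$L$-labeling} is an injective map
$\ell:C\to\{1,\dots,L\}$. A \emph{test family} consists of an assignment
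$\alpha_\ell$ to the variables of $\Phi(G)$ for each $L$-labeling $\ell$, such
that:
\begin{itemize}
\item $p_i$ is true exactly when $i\in C$;
\item $q_{i,J}$ is true exactly when $i\in C$ and $J$ is the set of neighbors of
$i$ in $\Gamma$;
\item for $i,j\in C$, we have $x_j<x_i$ exactly when $\ell(j)<\ell(i)$.
\end{itemize}
When we consider $S$-bounded refutations or $E_S(\Phi(G))$, we also require that
all values lie in $I_S$, and we give bits and gates their intended values.

Every $\alpha_\ell$ satisfies all theory lemmas, all gate clauses, and
\eqref{eq:c1}--\eqref{eq:c3}. It can falsify a clause~\eqref{eq:c4} only if the
vertex $i$ of that clause is a local minimum of $\ell$ on $\Gamma$. A clause $D$
is \emph{$r$-local} if its truth value under $\alpha_\ell$ depends only on the
restriction of $\ell$ to some set $W(D)\subseteq C$ of at most $r$ vertices.

\begin{lemma}
\label{lem:descent}
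Consider a lazy or $S$-bounded lazy refutation of $\Phi(G)$, or a resolution
refutation of $E_S(\Phi(G))$, of length $N$. If $\Gamma$ is $r$-robust and all
clauses are $r$-local for a test family, then $L<(N+1)n$.
\end{lemma}

\begin{proof}
Suppose $L\ge(N+1)n$. Let $U(D)$ be the large component of $\Gamma-W(D)$. We walk
backwards through the refutation, keeping a clause $D$ and a labeling $\ell$ such
that
\[
\alpha_\ell \text{ falsifies } D,\quad\text{and every local minimum of $\ell$
lies in } U(D).
\]
We start at the empty clause, for which we take $W(D)=\emptyset$, with a labeling
that uses the $|C|$ highest labels.

Given any $z\in U(D)$, we can make the following move. Relabel $U(D)$ with the
$|U(D)|$ labels immediately below the current minimum, in an order that is
nondecreasing in the distance from $z$ within $U(D)$. Every vertex of $U(D)$
except $z$ now has a lower neighbor. Every vertex outside $U(D)$ had a lower
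neighbor before, and still has one, since its own label is unchanged and no label
has increased. So $z$ is the only local minimum. The clause $D$ is still false,
because no label in $W(D)$ has changed.

Suppose $D$ is derived from $D_1$ and $D_2$, which may be equal. Choose $z$ in the
large component of $\Gamma-(W(D)\cup W(D_1)\cup W(D_2))$. This component is
contained in each of $U(D)$, $U(D_1)$ and $U(D_2)$. After the move, one of the
premises is false, and we continue from it.

Otherwise $D$ has no premises. Being false, it is a clause~\eqref{eq:c4} for some
vertex $i$. Since $|U(D)|\ge2$, we can move with $z\ne i$. Then $D$ is false
although $i$ is not a local minimum, a contradiction.

The walk makes at most $N$ moves. The least label starts above $L-n$ and drops by
at most $n$ in each move, so every move is possible.
\end{proof}

\subsection{A Lower Bound for Lazy Refutations}

\begin{theorem}
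\label{thm:lazy}
Every lazy refutation of $\Phi_n$ has length greater than
$\frac12(8/7)^{\lfloor n/15\rfloor}$.
\end{theorem}

\begin{proof}
Let $r=\lfloor n/15\rfloor$, and suppose that a refutation has length
$N\le\frac12(8/7)^r$. Put $L=(N+1)n$. Choose an integer $M\ge2$ that exceeds
$|b|+\sum_j|a_j|$ for every literal of the refutation.

Independently for each vertex $v$, declare $v$ \emph{free} with probability $3/4$.
Otherwise give it a sign $\sigma_v\in\{-1,+1\}$, each with probability $1/8$. Let
$F$ be the set of free vertices, and let $\Gamma$, with vertex set $C$, be the
largest component of $G_n[F]$. Define a test family by
\[
x_v=\begin{cases}
M^{\ell(v)} & \text{if } v\in C,\\
0 & \text{if } v\in F\setminus C,\\
\sigma_vM^{L+v} & \text{if } v\notin F.
\end{cases}
\]
The nonzero values are, up to sign, distinct positive powers of $M$. So whenever
$\sum_ja_jx_j$ has a nonzero term, the sign of $\sum_ja_jx_j-b$ is the sign of the
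term with the highest power. This has two consequences.
\begin{itemize}
\item Every equation has a constant truth value on the test family.
\item So does every inequality that mentions a non-free variable. It is true
exactly when $a_v\sigma_v>0$, where $v$ is its largest non-free index.
\end{itemize}

Fix a clause $D$, and reveal the random choices in the order $v=n,\dots,1$. Call
$v$ \emph{exposed} if some inequality literal of $D$ mentions $x_v$ and all its
variables of larger index are free. Whether $v$ is exposed is known before its own
choice is revealed. If it is exposed, then with conditional probability $1/8$ it
is non-free and has the sign of its coefficient in that literal. In that case $D$
is true on the whole test family. So the probability that at least $r$ vertices
are exposed and none of them has this outcome is at most $(7/8)^r$.

Outside this event, $D$ is $r$-local. Indeed, only inequalities whose variables
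are all free can vary on the test family, and all variables of such an inequality
are exposed.

By a union bound, all clauses are $r$-local with probability at least $1/2$. Also
$|F|\ge0.7n$ with probability $1-o(1)$. Fix an outcome with both properties. Then
$\Gamma$ is $r$-robust by Lemma~\ref{lem:robust}, and Lemma~\ref{lem:descent}
contradicts the choice of $L$.
\end{proof}

Enumerating all truth assignments to the atoms and Boolean variables refutes any
unsatisfiable $\Phi$ in length $2^{O(|\Phi|)}$. So on $\Phi_n$, new linear atoms
can improve this enumeration only by a constant factor in the exponent. In
contrast, Theorems~\ref{thm:sb} and~\ref{thm:upper} give an eager refutation of
length $O(n^2\log n)$.

\subsection{The Cost of Each Bit}

\begin{theorem}
\label{thm:bits}
There is a constant $\varepsilon>0$ such that, for all $S\ge1$, every resolution
refutation of $E_S(\Phi_n)$ has length at least
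$\min\{2^S/n-1,\ 2^{\varepsilon n}\}$. In particular, for $S\le\varepsilon n$ the
least length lies between $2^S/n-1$ and $O(nS2^S)$.
\end{theorem}

\begin{proof}
Take $I_S=[0,2^S)$, $L=2^S$ and $r=\lfloor n/15\rfloor$. Let each vertex be free
with probability $3/4$. Otherwise fix its value to $0$ or $2^S-1$, each with
probability $1/8$. Define $F$, $\Gamma$ and $C$ as in the last proof. Put
$x_v=\ell(v)-1$ on $C$ and $x_v=0$ on $F\setminus C$.

Say that a bit of $x_v$ has \emph{support} $\{v\}$, and that a gate $c^{ji}_t$
with $t\ge1$ has support $\{i,j\}$. Such a gate is true if
$(x_j,x_i)=(0,2^S-1)$ and false if $(x_j,x_i)=(2^S-1,0)$. So every literal on a
bit or a gate is made true by the random choices on its support with probability
at least $1/64$.

If the supports in a clause cover at most $r$ vertices, the clause is $r$-local.
Otherwise, take a maximal set of its literals with disjoint supports. Every
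covered vertex lies in, or is adjacent to, one of these supports. So the set has
at least $r/(2d+2)$ members. They are made true independently, and the clause
fails to become constantly true with probability at most $(63/64)^{r/(2d+2)}$.

Choose $\varepsilon$ so that $2^{\varepsilon n}$ times this probability is at most
$1/2$. If the length $N$ is less than $2^{\varepsilon n}$, there is an outcome
with $|F|\ge0.7n$ in which all clauses are $r$-local. Lemmas~\ref{lem:robust}
and~\ref{lem:descent} then give $2^S<(N+1)n$. The upper bound is
Theorem~\ref{thm:upper}.
\end{proof}

Two consequences concern the choice of a solution bound.
\begin{itemize}
\item \emph{The classical bound.} For $S=\Theta(m\log m)$, the encoding of
$\Phi_n$ has polynomial size but needs refutations of length $2^{\Omega(n)}$.
\item \emph{Small losses.} The encoding has refutations of polynomial length
exactly when $S=O(\log n)$. No larger order of growth would serve in place of the
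one in Theorem~\ref{thm:sb}.
\end{itemize}

\subsection{Lazy Refutations with a Given Range}

The proof of Theorem~\ref{thm:lazy} uses values much larger than all coefficients
in the refutation. It says nothing once the range is fixed in advance, because the
coefficients may then exceed the range. The next theorem covers this case.

\begin{theorem}
\label{thm:bounded}
There is a constant $c>0$ such that every $S$-bounded lazy refutation of $\Psi_n$
has size at least
\[
\min\bigl\{2^{c\sqrt{S\log n}},\ 2^{n^{1/5}}\bigr\}.
\]
Consequently, $\Psi_n$ has $S$-bounded lazy refutations of size $n^{O(1)}$ if and
only if $S=O(\log n)$.
\end{theorem}

Each atom now ranks the variables by its own coefficients, so no single order of
exposure suits them all. We use a random order. The following lemma is a form of
the satisfiability coding lemma of Paturi, Pudl\'ak and Zane~\cite{PPZ99}.

\begin{lemma}
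\label{lem:ppz}
Let $\omega_1,\dots,\omega_n$ be independent random variables with finite ranges.
Consider a collection of events, each determined by a specified nonempty set of at
most $h$ coordinates. Given an outcome, call $v$ \emph{pivotal} if, for some event
whose set contains $v$, resampling $\omega_v$ alone makes that event occur with
probability at least $1/4$. Then
\[
\Pr[\text{no event occurs and at least $r$ coordinates are pivotal}]\le(3/4)^{r/h}.
\]
\end{lemma}

\begin{proof}
Reveal the coordinates in an order $\pi$. Call $v$ \emph{exposed} if it comes last
in the set of some event whose conditional probability, given the coordinates
before $v$, is at least $1/4$. Let $Z_\pi$ be the number of exposed coordinates.

Consider a quantity that starts at $1$, is multiplied by $4/3$ at each exposed
coordinate, and becomes $0$ once some event has been fully revealed and has
occurred. It is a supermartingale. Hence
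\[
\mathbb{E}\bigl[\mathbf{1}_{\text{no event occurs}}\cdot(4/3)^{Z_\pi}\bigr]\le1 .
\]
Now average over a uniformly random $\pi$. For a fixed outcome, each pivotal
coordinate is exposed with probability at least $1/h$. If there are at least $r$
of them, Jensen's inequality shows that the average of $(4/3)^{Z_\pi}$ is at least
$(4/3)^{r/h}$. The claim follows.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bounded}]
Take $I_S=[-2^{S-1},2^{S-1})$, and consider a refutation of size
$N\le2^{n^{1/5}}$. We have $N\ge n$, since omitting any clause~\eqref{eq:c2} makes
the formula satisfiable. We will show that $S=O(\log^2N/\log n)$. Put
\[
h=\Bigl\lceil\frac{4\log N}{\log n}\Bigr\rceil,\quad
r=h\lceil5\log N\rceil,\quad
L=(N+1)n,\quad Q=N^2L^h,\quad T=2nLQ.
\]

\emph{The random choices.} Independently for each $v$, let $\omega_v=*$ with
probability $n^{-1/2}$, in which case $v$ is \emph{free}. Otherwise let $\omega_v$
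be uniform among the $2T^4$ integers with $T^4\le|\omega_v|<2T^4$. Let $F$ be the
set of free vertices. Also choose, independently for each $v$ and each
$\lambda\in\{1,\dots,L\}$, a uniform integer
$\xi(v,\lambda)\in[\lambda Q,(\lambda+1)Q)$.

With probability $1-o(1)$ we have $|F|\ge\sqrt n/2$. In that case let $\Gamma$ be
a copy of $G_{|F|}$ on $F$, which is a subgraph of $K_n$. It is $r$-robust by
Lemma~\ref{lem:robust}, because $r=O(n^{2/5})$. Put
\[
x_v=\xi(v,\ell(v))\quad(v\in F),\qquad x_v=\omega_v\quad(v\notin F).
\]
If $2^{S-1}\ge2T^4$, all these values lie in $I_S$ and we have a test family.

\emph{The atoms.} The atoms of the refutation and the negations of its
inequalities give at most $2N$ constraints. Ignore those of width $0$. Divide each
of the others by a positive number so that $\max_j|a_j|=1$. Define its \emph{head}
and its \emph{body} by
\[
H=\{j:|a_j|\ge1/T\},\qquad B=\{j:|a_j|\ge1/T^2\}.
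\]
These sets do not depend on the random choices. Free values are less than $T/n$.
So we have the following bounds on the absolute values of parts of
$\sum_ja_jx_j$:
\begin{equation}
\begin{array}{ll}
\text{all free variables:} & <T,\\
\text{free variables outside $H$:} & <1,\\
\text{non-free variables outside $B$:} & \le2nT^2.
\end{array}
\label{eq:parts}
\end{equation}

We claim that, with probability $1-O(1/N)$, every constraint has these four
properties.
\begin{enumerate}
\item[(a)] If $B\subseteq F$, then $|B|\le h$.
\item[(b)] If $B\not\subseteq F$, then
$\bigl|\sum_{j\notin F}a_j\omega_j-b\bigr|>T$.
\item[(c)] If $H\not\subseteq F$, then
$\bigl|\sum_{j\in B\setminus F}a_j\omega_j\bigr|>6nT^2$.
\item[(d)] If $B\subseteq F$ and $|B|\le h$, then for every map
$\lambda:H\to\{1,\dots,L\}$,
\[
\Bigl|\sum_{j\in H}a_j\,\xi(j,\lambda(j))+\sum_{j\notin F}a_j\omega_j-b\Bigr|>1 .
\]
\end{enumerate}
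For one constraint, (a) fails with probability at most $n^{-h/2}\le N^{-2}$. For
the other properties, note that if $y$ is uniform on a set of $Y$ integers, then
\[
\Pr\bigl[\,|ay-\beta|\le\theta\,\bigr]\le(2\theta/|a|+1)/Y .
\]
Condition on $F$ and on all random values but one. In (b) leave one $\omega_j$
with $j\in B\setminus F$; the failure probability is at most $2/T$. In (c) leave
one with $j\in H\setminus F$; it is at most $7n/T$. In (d), for each of at most
$L^h$ maps $\lambda$, leave $\xi(j,\lambda(j))$ for an index with $|a_j|=1$; the
total is at most $3L^h/Q$. All three bounds are $O(N^{-2})$, which proves the
claim.

Assume (a)--(d), and apply~\eqref{eq:parts}. By (b), a constraint with
$B\not\subseteq F$ is constant on the test family. If $B\subseteq F$, then by (a)
and (d) the quantity $\sum_ja_jx_j-b$ is never zero, and its sign depends only on
the labels in $H$. If in addition $|b|>3nT^2$, this sign is constant.

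Call an inequality \emph{short} if $|B|\le h$ and $|b|\le3nT^2$. This is again
independent of the random choices. We have shown that only short inequalities with
$B\subseteq F$ can vary on the test family, and that each of them depends only on
the labels in its head.

\emph{The clauses.} Say that a short inequality \emph{fires} if
\[
H\not\subseteq F\quad\text{and}\quad\sum_{j\in B\setminus F}a_j\omega_j>0 .
\]
This event is determined by the at most $h$ coordinates $\omega_j$ with $j\in B$.
By (c) and~\eqref{eq:parts}, an inequality that fires satisfies
\[
\sum_ja_jx_j>6nT^2-2nT^2-T\ge3nT^2\ge b
\]
on the whole test family.

Fix a clause $D$, and apply Lemma~\ref{lem:ppz} to the firing events of its short
inequality literals. Suppose that such a literal has $B\subseteq F$, and let
$v\in H$. Resampling $\omega_v$ makes the literal fire whenever the new value is
an integer with the sign of $a_v$. This has probability $(1-n^{-1/2})/2\ge1/4$, so
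$v$ is pivotal. Therefore, except with probability $(3/4)^{r/h}\le N^{-2}$, either
a literal of $D$ fires, or the heads of its short literals with $B\subseteq F$
cover fewer than $r$ vertices. Given (a)--(d), the clause is $r$-local in both
cases.

\emph{Conclusion.} Some outcome has $|F|\ge\sqrt n/2$, satisfies (a)--(d), and
makes all clauses $r$-local. If $2^{S-1}\ge2T^4$, this contradicts
Lemma~\ref{lem:descent}. Hence
\[
S<2+4\log T=O(h\log N)=O(\log^2N/\log n),
\]
which is the stated bound. For $N=n^{O(1)}$ it gives $S=O(\log n)$. The converse
follows from Theorem~\ref{thm:upper}.
\end{proof}

\subsection{Simulating Lazy Refutations of Sparse, Mostly Difference Formulas}

We now turn to the other direction. The proof uses the known fact that arc
consistency decides difference constraints over a finite range~\cite{JC95}.

\begin{theorem}
\label{thm:sim}
Let $\mathcal{A}$ be a set of inequalities that contains all atoms of $\Phi$.
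Suppose that at most $k$ of them are not difference inequalities, and that those
have width at most $w$. Let $E$ be $E_S(\Phi)$ together with circuits for all
members of $\mathcal{A}$. If $\Phi$ has an $S$-bounded lazy refutation of length
$N$ with atoms in $\mathcal{A}$, then $E$ has a resolution refutation of length
$O\bigl(Nn|E|\,2^{(kw+2)S}\bigr)$.
\end{theorem}

\begin{proof}
It suffices to derive each lemma $\Lambda$ from $E$. The negations of its literals
form a system $\Sigma$ with no solution in $I_S^n$. Whenever given values of its
variables violate a constraint of $\Sigma$, unit propagation through the circuit
derives, in $O(|E|)$ steps, the clause that either $\Lambda$ holds or those values
are not taken.

Let $X$ be the set of at most $kw$ variables in non-difference constraints. Fix an
assignment $\tau$ to $X$. We derive $\Lambda\lor[X\ne\tau]$. This is immediate if
$\tau$ violates a constraint whose variables all lie in $X$.

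Otherwise, give each variable in $X$ its singleton domain, and every other
variable the domain $I_S$. Repeatedly delete a value $c$ from the domain of some
$x_v\notin X$ if a constraint of $\Sigma$ cannot be satisfied by $x_v=c$ and
values from the current domains. For each deletion we derive
\[
\Lambda\lor[X\ne\tau]\lor[x_v\ne c].
\]
The constraint involved has at most one other variable outside $X$. Each value of
that variable either was deleted earlier or violates the constraint. Resolving on
its bits gives the clause in $O(2^S|E|)$ steps.

Some domain must become empty. If not, then at the end the least values in the
domains would satisfy $\Sigma$. For example, given $x_u-x_v\ge b$, the least value
$c_u$ for $x_u$ has a partner $c\ge c_v$ in the domain of $x_v$ with
$c_u-c\ge b$, and so $c_u-c_v\ge b$. Resolving on the bits of a variable with
empty domain gives $\Lambda\lor[X\ne\tau]$.

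There are at most $n2^S$ deletions for each of at most $2^{kwS}$ assignments
$\tau$. Resolving on the bits of $X$ gives $\Lambda$.
\end{proof}

\begin{corollary}
\label{cor:sim}
Fix $k$ and $w$. Consider formulas whose atoms are inequalities, with $\amax$ and
$\bmax$ bounded by a fixed polynomial in $|\Phi|$, and choose $S$ by
Theorem~\ref{thm:sb}. Resolution on $E_S(\Phi)$ polynomially simulates lazy
refutations over the atoms of $\Phi$. After polynomially many circuits are added,
it also polynomially simulates lazy refutations with new difference inequalities.
Lazy refutations with arbitrary atoms do not polynomially simulate either system.
\end{corollary}

\begin{proof}
Here $S=O(\log|\Phi|)$, so the overhead in Theorem~\ref{thm:sim} is polynomial.
There are $O(n^22^S)$ difference inequalities with $|b|\le2^S$, and we add
circuits for these. All others are constant on $I_S^n$ and can be replaced by
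their truth values. The last statement follows from Theorems~\ref{thm:upper}
and~\ref{thm:lazy}.
\end{proof}

Table~\ref{tbl:summary} collects the bounds.

\begin{table}[ht]
\centering
\begin{tabular}{|l|c|c|c|}
\hline
Proof system & Formula & Lower bound & Upper bound\\ \hline
Lazy, any linear atoms & $\Phi_n$ & $2^{\Omega(n)}$ & $2^{O(n)}$\\ \hline
Eager, bound of~\cite{SB05} & $\Phi_n$ & & $O(n^2\log n)$\\ \hline
Eager, $S\le\varepsilon n$ & $\Phi_n$ & $2^S/n-1$ & $O(nS2^S)$\\ \hline
Eager, classical bound & $\Phi_n$ & $2^{\Omega(n)}$ & \\ \hline
$S$-bounded lazy, $S\le n^{1/3}$ & $\Psi_n$ & $2^{\Omega(\sqrt{S\log n})}$ &
$2^Sn^{O(1)}$\\ \hline
\end{tabular}
\caption{\textbf{Shortest refutations.} The last row measures size, and the others
measure length.}
\label{tbl:summary}
\end{table}

\section{Extensions}
\label{sec:ext}

\subsection{Richer Atoms}

\begin{proposition}
\label{prop:rich}
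Theorem~\ref{thm:lazy} remains true if atoms may also be linear congruences, and
if Boolean variables may occur in atoms as terms with values $0$ and $1$.
\end{proposition}

\begin{proof}
Choose $M$ to be a multiple of every modulus in the refutation, and include the
coefficients of Boolean variables in the sum that $M$ must exceed. The Boolean
variables are constant on the test family, and every $x_v$ is a multiple of $M$.
So all congruences are constant. In the other atoms, the Boolean terms act as part
of the constant term, and the rest of the proof is unchanged.
\end{proof}

It follows that the separation also holds in a syntax without Boolean variables.
Replace each by an atom $u\ge1$, where $u$ is a new integer variable. The test
family gives $u$ the value $0$ or $1$. There are still $O(n)$ integer variables,
so the eager refutation still has polynomial length.

\subsection{Other Circuits}
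\label{sec:circuits}

The exponential cost of extra bits is not an artifact of the
comparator~\eqref{eq:comp}.

\begin{proposition}
Suppose that each atom $x_j<x_i$ is computed by an arbitrary circuit on the bits
of $x_i$ and $x_j$, with at most $R$ inputs and gates in total. Then every
resolution refutation of the encoding of $\Phi_n$ has length at least
$\min\{2^S/n-1,\ \frac12\,2^{\varepsilon'n/R^2}\}$, for a constant
$\varepsilon'>0$.
\end{proposition}

\begin{proof}
Ignore literals that are false for all values. For every other literal of each
circuit, choose a pair of values that makes it true, and add these values to lists
kept for the two vertices. Each list has at most $4dR$ entries. In the proof of
Theorem~\ref{thm:bits}, give a non-free vertex a uniform value from its list. Each
literal is then made true with probability at least $(16dR)^{-2}$, which takes the
place of $1/64$.
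\end{proof}

\subsection{Limits of the Lower Bounds}
\label{sec:limits}

The lower bounds do not extend to procedures that can name the conjunctions
\[
g_{ij}=p_j\land(x_j<x_i)
\]
for all pairs of vertices. Such a procedure can follow St\aa lmarck's
refutation~\cite{Sta96}. Clauses \eqref{eq:c2}--\eqref{eq:c4} give
$\neg p_i\lor\bigvee_{j\le u}g_{ij}$ for $u=n$ and all $i$. Now $g_{uu}$ is false,
$g_{iu}$ implies $p_u$, and $g_{iu}\land g_{uj}$ implies $g_{ij}$. These facts
give the same clauses for $u-1$, and at $u=0$ we reach $\neg p_i$. This is why we
exclude new variables.

On the range $I_S$, the conjunction $g_{ij}$ is equivalent to
\[
x_i-x_j-2^S(1-p_j)\ge1 .
\]
So Theorem~\ref{thm:bounded}, unlike Theorem~\ref{thm:lazy}, needs the usual
convention that Boolean variables do not occur inside atoms. If they may occur,
then $\Phi_n$ has $S$-bounded lazy refutations of polynomial length for every $S$.
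By Proposition~\ref{prop:rich}, it still needs length $2^{\Omega(n)}$ when no
range is given.

\section{Conclusions and Future Work}
\label{sec:concl}

A theory lemma is true in every model, whereas a solution bound discards models
and preserves only satisfiability. We have shown that this difference is worth an
exponential factor in proof length, already in difference logic and against
arbitrary linear atoms. We have also shown that the size of the bound can
determine the length of the shortest refutation, so that sharper bounds buy more
than smaller encodings.

\subsection{Solution Bounds in Lazy Procedures}

Theorem~\ref{thm:upper} shows that a lazy procedure can obtain the same speed-up
on our formulas by asserting the bound of Theorem~\ref{thm:sb} and creating atoms
$x_i\ge c$. Our results concern the existence of short proofs. Whether existing
search heuristics find them, and how often practical formulas benefit, are
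questions for experiment.

\subsection{Open Problems}

For $S$-bounded lazy refutations of $\Psi_n$, the exponent in our lower bound is
of order $\sqrt{S\log n}$ and that in the upper bound is $S+O(\log n)$. The loss
comes from the union bound over $L^h$ maps in property~(d), and we do not know
whether it can be avoided. It is also open whether a range of polynomial size can
give a superpolynomial advantage over lazy procedures that may define new Boolean
variables from any fixed number of literals. By Section~\ref{sec:limits}, this
would need different formulas.

\begin{thebibliography}{99}

\bibitem{Alo21}
N.~Alon. Explicit expanders of every degree and size.
\emph{Combinatorica}, 41:447--463, 2021.

\bibitem{BNOT06}
C.~Barrett, R.~Nieuwenhuis, A.~Oliveras, and C.~Tinelli. Splitting on demand in
SAT modulo theories. In \emph{Proc. LPAR}, 2006.

\bibitem{Ber12}
C.~Berkholz. On the complexity of finding narrow proofs. In \emph{Proc. FOCS},
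2012.

\bibitem{BG01}
M.~L. Bonet and N.~Galesi. Optimality of size-width tradeoffs for resolution.
\emph{Computational Complexity}, 10(4):261--276, 2001.

\bibitem{DR03}
S.~Dantchev and S.~Riis. On relativisation and complexity gap for
resolution-based proof systems. In \emph{Proc. CSL}, 2003.

\bibitem{Elim26}
Eliminating rounding and tropical resolution: Min-plus PCR, Res(LP), and Res(CP)
are polynomially equivalent. arXiv:2612.38111, 2026.

\bibitem{HHK15}
L.~Hadarean, A.~Horn, and T.~King. A concurrency problem with exponential DPLL(T)
proofs. arXiv:1506.01602, 2015.

\bibitem{JC95}
P.~G. Jeavons and M.~C. Cooper. Tractable constraints on ordered domains.
\emph{Artificial Intelligence}, 79(2):327--339, 1995.

\bibitem{Kra98}
J.~Kraj\'{\i}\v{c}ek. Discretely ordered modules as a first-order extension of
the cutting planes proof system. \emph{Journal of Symbolic Logic},
63(4):1582--1596, 1998.

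\bibitem{Mon16}
D.~Monniaux. A survey of satisfiability modulo theory. arXiv:1606.04786, 2016.

\bibitem{dMJ13}
L.~de~Moura and D.~Jovanovi\'c. A model-constructing satisfiability calculus. In
\emph{Proc. VMCAI}, 2013.

\bibitem{Pap81}
C.~H. Papadimitriou. On the complexity of integer programming. \emph{Journal of
the ACM}, 28(4):765--768, 1981.

\bibitem{PPZ99}
R.~Paturi, P.~Pudl\'ak, and F.~Zane. Satisfiability coding lemma. \emph{Chicago
Journal of Theoretical Computer Science}, 1999.

\bibitem{PD11}
K.~Pipatsrisawat and A.~Darwiche. On the power of clause-learning SAT solvers as
resolution engines. \emph{Artificial Intelligence}, 175(2):512--525, 2011.

\bibitem{RKG18}
R.~Robere, A.~Kolokolova, and V.~Ganesh. The proof complexity of SMT solvers. In
\emph{Proc. CAV}, 2018.

\bibitem{SBI04}
N.~Segerlind, S.~Buss, and R.~Impagliazzo. A switching lemma for small
restrictions and lower bounds for $k$-DNF resolution. \emph{SIAM Journal on
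Computing}, 33(5):1171--1200, 2004.

\bibitem{SB05}
S.~A. Seshia and R.~E. Bryant. Deciding quantifier-free Presburger formulas using
parameterized solution bounds. \emph{Logical Methods in Computer Science},
1(2:6):1--26, 2005.

\bibitem{Sta96}
G.~St\aa lmarck. Short resolution proofs for a sequence of tricky formulas.
\emph{Acta Informatica}, 33(3):277--280, 1996.

\bibitem{SSB02}
O.~Strichman, S.~A. Seshia, and R.~E. Bryant. Deciding separation formulas with
SAT. In \emph{Proc. CAV}, LNCS 2404, pages 209--222, 2002.

\end{thebibliography}
\end{document}
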